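\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[2]{\langle #1, #2\rangle}
\newcommand{\bigO}{\mathrm{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Minimax optimality of Kaczmarz steps]{Minimax optimality of Kaczmarz steps for noisy linear systems under limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
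The randomized Kaczmarz method solves a noisy linear system in $n$ unknowns up to an error threshold, at an exponential rate. We ask for the smallest error that any solver reading one equation at a time can guarantee. Suppose that the rows $a$ have length at most about $\sqrt n$ and that, given the past, the joint law of each projection $\pr{a}{w}$ and the error $r$ lies in a known compact convex set. We assume that this set is subgaussian in the first coordinate and stable under mixing that coordinate with a Gaussian. For $\bigO(n)$ equations and $n\to\infty$, we prove that the minimax squared error over all solvers with $o(n^2)$ bits of memory solves a scalar differential equation, and that a Kaczmarz method with a nonlinear residual attains it. For bounded noise we also prove an upper bound of this form for every matrix of full column rank, and show that it is asymptotically sharp for such solvers when the row distribution may vary in time. In the same regime, the Strohmer--Vershynin rate and the mean square form of Needell's bound are optimal with their exact constants, even for Gaussian rows with varying covariance.
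\end{abstract}

\maketitle

\section{Introduction}

Consider a linear system whose equations are presented one at a time,
$$
b_k=\pr{a_k}{x}+r_k,\qquad k=1,2,\ldots,
$$
where $x\in\R^n$ is unknown and $r_k$ is an error. The Kaczmarz method~\cite{K37} stores a single vector and projects it onto the hyperplane of each new equation. We allow the method to transform the residual first:
\begin{equation}\label{step}
x_k=x_{k-1}+\frac{\psi_k\big(b_k-\pr{a_k}{x_{k-1}}\big)}{\|a_k\|^2}\,a_k,\qquad x_0=0.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm and $\psi_k:\R\to\R$. The classical method has $\psi_k(\rho)=\rho$. Relaxing the step, clipping it, and skipping equations with large residuals are all of the form~\eqref{step}.

\subsection{Randomized Kaczmarz with noise}
Let $A$ have full column rank and put $R=\|A\|_F^2/\sigma_{\min}(A)^2$. Strohmer and Vershynin~\cite{SV09} sample the rows of $A$ with probabilities proportional to their squared lengths, and prove that without noise each step multiplies the mean squared error by at most $1-1/R$. For errors with $|r_k|\le\gamma\|a_k\|$, Needell~\cite{N10} proves
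\begin{equation}\label{Nbound}
\E\|x_k-x\|^2\le\Big(1-\frac1R\Big)^k\|x\|^2+R\gamma^2,
\end{equation}
and shows with the identity matrix that the method can indeed stall at distance $\sqrt R\gamma$. A version for noise bounded in mean square appears in~\cite{ZF13}. These proofs do not need the equations to be identically distributed. They use only the conditional law, given the past, of the error and of one projection of the row.

Much of the later work modifies the method to exploit more information. There are optimal relaxation schedules for centered noise~\cite{MM23}, soft thresholds for quantization noise~\cite{RG01,P10}, quantile filters for gross errors~\cite{HNRS22,SR26}, and momentum for ill-conditioned rows~\cite{LW16,JKKNS18}. This leaves a basic question. Given what is known about the rows and the noise, what is the best error that \emph{any} solver can guarantee after $k$ equations, and does one ever need more than a Kaczmarz step to attain it?

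Some limit on resources is necessary, since Gaussian elimination solves a generic noiseless system from $n$ equations. The natural one is that the solver cannot store an $n\times n$ matrix. Sharan, Sidford and Valiant~\cite{SSV19} proved the first lower bound of this kind. For standard Gaussian rows without noise, it was recently shown in~\cite{O26a,O26b} that such a solver needs $\Omega(n\log(1/\eps))$ equations to reach accuracy $\eps$, which matches randomized Kaczmarz up to a constant factor.

In this paper we answer the question with the exact constant, for $\bigO(n)$ equations in high dimension, under a general convex hypothesis on the joint law of the error and a projection of the row. The rows need not be Gaussian or isotropic, and the errors may depend on them. The answer is a scalar differential equation, and~\eqref{step} always attains it (Theorem~\ref{main}). We then extend~\eqref{Nbound}, for every matrix of full column rank, to every closed convex class of bounded noise, and prove a matching asymptotic lower bound (Theorem~\ref{every}).

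Our lower bounds are minimax statements over streams whose distribution may vary in time, which is the generality in which~\eqref{Nbound} holds. The limiting threshold in Theorem~\ref{main} is optimal even for independent and identically distributed equations. We do not claim this for the whole error curve. Indeed, momentum is faster on a fixed ill-conditioned Gaussian distribution~\cite{JKKNS18}, and one consequence of our results is that no such speedup survives when the covariance may vary.

Several ingredients come from earlier work. Choosing a nonlinearity against a least favorable law is Huber's idea~\cite{H64}, brought to stochastic approximation in~\cite{MM75}. For Gaussian rows and one known noise law, the locally optimal step and its differential equation come from the theory of on-line learning~\cite{KC92,O96}. A different optimality property of such steps, for cumulative prediction error, is proved in~\cite{HSK96}. Backward induction over averages on subspheres, with a high moment paying for the memory state, is the method of~\cite{O26b}, and posterior replicas are used in~\cite{O26c}. Those arguments lose a factor $C^n$ in each block of equations. Lemma~\ref{bits} below has no such loss, and this is what gives exact constants. Our hard rows are Gaussian except in one hidden direction, as in~\cite{DKS17,PGVSV26}. Here that direction moves, following the error of the optimal Kaczmarz iterate.

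\section{Main Results}

Write $e_k=x-x_k$, $u=\pr{a_k}{e_{k-1}}$ and $\rho=u+r_k$, so that $\rho$ is the residual. Expanding the square in~\eqref{step} gives
\begin{equation}\label{energy}
\|e_k\|^2=\|e_{k-1}\|^2-\frac{u^2-(u-\psi_k(\rho))^2}{\|a_k\|^2}.
\end{equation}
For $\psi_k(\rho)=\rho$ this is the orthogonality relation behind~\eqref{Nbound}. In general it says that choosing $\psi_k$ amounts to estimating the number $u$ from $u+r_k$.

A simple example suggests why nothing else should help. Suppose there is no noise, the rows have unit length, and $e_{k-1}$ is always an eigenvector of the conditional mean of $a_ka_k^T$ with eigenvalue $1/R$. For the classical method, $\pr{a_j}{e_j}=0$, and each later step multiplies the conditional mean of the error by $1-1/R$. Hence $\E\pr{y}{e_k}=0$ for every square integrable combination $y=\sum_{j\le k}c_ja_j$ in which $c_j$ is known at time $j$. Since $x_k$ is such a combination,
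$$
\E\|x-y\|^2=\E\|e_k\|^2+\E\|x_k-y\|^2\ge\E\|e_k\|^2 .
$$
This rules out relaxation, averaging and momentum with preset parameters. We will extend the conclusion to noisy equations and to arbitrary solvers with limited memory.

\begin{definition}
A \emph{model} is a nonempty, convex, weakly compact set $\cC$ of laws of pairs $(z,r)\in\R^2$ with the following properties.
\begin{itemize}
\item[(M1)] For some $L\ge1$, every law in $\cC$ satisfies $\E e^{tz}\le2e^{L^2t^2/2}$ for all $t\in\R$.
\item[(M2)] If $(z,r)$ has its law in $\cC$, then so does $(\lambda z+\sqrt{1-\lambda^2}\,g,\ r)$, where $|\lambda|\le1$ and $g$ is an independent standard Gaussian.
\end{itemize}
A \emph{stream} consists of a filtration $(\cF_k)$, an $\cF_0$-measurable vector $x$, and $\cF_k$-measurable pairs $(a_k,r_k)$. It \emph{obeys} $\cC$ if almost surely, conditionally on $\cF_{k-1}$, the law of $(\pr{a_k}{w},r_k)$ lies in $\cC$ for all unit vectors $w$, and $\E(\|a_k\|^2/n-1)_+\le n^{-1/3}$.
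\end{definition}

For instance, a model may require $z$ to be standard Gaussian, or only to be subgaussian with $\E z^2\ge\kappa^{-2}$ for some $\kappa\ge1$. It may require $r$ to be bounded, or bounded in mean square, or independent of $z$ with a given law. It may add that $r$ vanishes with a prescribed minimum probability.

A \emph{solver with $M$ bits} has a state in $\{0,1\}^M$. Its new state is an arbitrary Borel function of $k$, the old state, $(a_k,b_k)$, and a random seed independent of the stream. Its estimate $\hat x_k$ is a Borel function of $k$, the state and the seed. Computation is not restricted.

The \emph{gain} of a model at squared error $s\ge0$ is
\begin{equation}\label{gain}
G(s)=\min_{\cC}\ \E\big[\E(u\mid u+r)^2\big],\qquad u=\sqrt s\,z.
\end{equation}
Lemma~\ref{scalar} shows that the minimum is attained and that $G$ is Lipschitz.

In the next theorem we use~\eqref{step} with two small changes. The denominator is $\max(n,\|a_k\|^2)$, and after each step every coordinate is rounded to the nearest multiple of $n^{-2}$ of absolute value at most $2\sqrt{s_0+1}+2$. The method is then a solver with $\bigO(n\log n)$ bits.

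\begin{theorem}[Minimax optimality of Kaczmarz steps]\label{main}
Let $\cC$ be a model, let $s_0,\alpha,\delta>0$, and let $s(\cdot)$ solve
$$
s'(\tau)=-G(s(\tau)),\qquad s(0)=s_0.
$$
There is $c=c(\cC,s_0,\alpha,\delta)>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] There are functions $\psi_k$, taken from a finite set independent of $n$, such that for every stream obeying $\cC$ with $\|x\|^2\le s_0$, with probability at least $1-e^{-cn}$,
$$
\|x_k-x\|^2\le s(k/n)+\delta\qquad\text{for all }k\le\alpha n.
$$
\item[(b)] There is a stream obeying $\cC$ with $\|x\|^2=s_0$ such that for every solver with at most $cn^2$ bits and every $k\le\alpha n$, with probability at least $1-e^{-cn}$,
$$
\|\hat x_k-x\|^2\ge s(k/n)-\delta.
$$
\item[(c)] Suppose $s_*=\lim_{\tau\to\infty}s(\tau)$ is positive. There is a stream obeying $\cC$ with $\|x\|^2=s_*$, whose equations are independent and identically distributed given $x$, for which the conclusion of (b) holds with $s_*$ in place of $s(k/n)$.
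\end{itemize}
\end{theorem}

\begin{remark}
The optimal error threshold is thus $\sqrt{s_*}$, where $s_*$ is the largest zero of $G$ in $[0,s_0]$. The stream in (b) does not depend on the solver. The distribution of its equations depends on $x$, and changes only a bounded number of times as $n\to\infty$.
\end{remark}

Our second theorem drops the subgaussian assumption. Write $\mmse(X\mid Y)=\E\Var(X\mid Y)$. Let $\cN$ be a nonempty closed convex set of laws on $[-\gamma,\gamma]$, and define
$$
M(s)=\sup\big\{\mmse(u\mid u+r):\ \E u^2\le s,\ \text{the law of $r$ given $u$ is in }\cN\big\}.
$$
Call a stream an \emph{$(R,\cN)$-stream} if $\|a_k\|=1$, $\E(a_ka_k^T\mid\cF_{k-1})\succeq I/R$, and the law of $r_k$ given $\cF_{k-1}$ and $a_k$ lies in $\cN$. Sampling any matrix as in~\cite{SV09}, and dividing each equation by the length of its row, produces rows of this kind.

\begin{theorem}[Arbitrary matrices]\label{every}
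Let $s_0>0$, and let $s(\cdot)$ solve $s'=M(s)-s$ with $s(0)=s_0$.
\begin{itemize}
\item[(a)] For every $R\ge1$ and $\delta>0$ there are continuous functions $\psi_k$ such that, in every dimension, for every $(R,\cN)$-stream with $\|x\|^2\le Rs_0$, the iterates~\eqref{step} satisfy
$$
\E\|x_k-x\|^2\le R\,s(k/R)+\delta\qquad\text{for all }k.
$$
\item[(b)] Fix $\kappa>1$ and $\alpha,\delta>0$, and let $R=\kappa^2n$. There is $c>0$ such that for all large $n$ there is an $(R,\cN)$-stream with $\|x\|^2\le Rs_0$ on which every solver with at most $cn^2$ bits satisfies, for each $k\le\alpha R$,
$$
\PP\big\{\|\hat x_k-x\|^2\ge R\,(s(k/R)-\delta)\big\}\ge1-e^{-cn}.
$$
\end{itemize}
\end{theorem}

\begin{remark}
A fixed error vector is covered by taking for $\cN$ all laws on $[-\gamma,\gamma]$. Since $M\le\gamma^2$, part (a) then gives~\eqref{Nbound}, up to $\delta$ and with $e^{-k/R}$ in place of $(1-1/R)^k$.
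\end{remark}

The proofs rest on three lemmas. We use the standard Hoeffding, Bernstein and Azuma inequalities and the following facts.
\begin{itemize}
\item[(F1)] A coordinate $\xi$ of a uniform unit vector in $\R^d$ satisfies $\PP(|\xi|\ge t)\le2e^{-dt^2/2}$~\cite{B97}.
\item[(F2)] For $B\le d$, the singular values of a standard Gaussian $B\times d$ matrix lie within $2\sqrt B$ of $\sqrt d$ with probability at least $1-2e^{-B/2}$~\cite{DS01}.
\item[(F3)] If $\E z^4<\infty$ and $g$ is an independent standard Gaussian, then $\mmse(z\mid\sqrt t\,z+g)$ is continuous for $t\ge0$, with derivative $-\E[\Var(z\mid\sqrt t\,z+g)^2]\ge-\E z^4$ for $t>0$~\cite{GWSV11}.
\item[(F4)] Let a real function on a product of two convex sets, one of them compact, be convex and lower semicontinuous in one variable, and concave and upper semicontinuous in the other. Then the infimum over the first variable and the supremum over the second commute~\cite{S58}.
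\end{itemize}

The first lemma concerns the scalar problem. For $P\in\cC$ and $\psi\in C_c^1(\R)$, put
$$
\Phi(s,P,\psi)=\E_P\big[2u\,\psi(u+r)-\psi(u+r)^2\big],\qquad u=\sqrt s\,z.
$$

\begin{lemma}\label{scalar}
Let $\cC$ be a model. There is $\Lambda\ge1$, depending only on $L$, such that the following hold.
\begin{itemize}
\item[(i)] The minimum in~\eqref{gain} is attained, and $G(s)=\sup_\psi\min_{P\in\cC}\Phi(s,P,\psi)$.
\item[(ii)] Let $(z,r)$ have its law in $\cC$, let $\rho=\sqrt s\,z+r$, and let $g$ be an independent standard Gaussian. For $2^{-1/2}\le\lambda\le1$ put $\lambda'=\sqrt{1-\lambda^2}$, $z'=\lambda z+\lambda'g$ and $y=\lambda'z-\lambda g$. Then
$$
\E\big[\E(z'\mid\rho,y)^2\big]\le\E\big[\E(z\mid\rho)^2\big]+\Lambda(1-\lambda^2).
$$
\item[(iii)] $G$ is $\Lambda$-Lipschitz and $G(0)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $C^1_c(\R)$ is dense in $L^2$ of any law on $\R$, we have $\sup_\psi\Phi(s,P,\psi)=\E_P[\E(u\mid u+r)^2]$. The function $\Phi$ is affine in $P$, and it is weakly continuous in $P$ because (M1) makes $z$ uniformly integrable. So the supremum is lower semicontinuous in $P$ and attains its minimum. Also $\Phi$ is concave in $\psi$ and continuous for the uniform norm, so (F4) applies.

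(ii) We have $z=\lambda z'+\lambda'y$. Applying (F3) conditionally on $\rho$ gives
$$
\mmse(z'\mid\rho,y)=\lambda^{-2}\mmse(z\mid\rho,y)\ge\mmse(z\mid\rho)-(\lambda'/\lambda)^2\,\E z^4.
$$
Subtract this from $\E z'^2\le\E z^2+\lambda'^2$, and take $\Lambda\ge1+2\E z^4$, which (M1) permits.

(iii) Let $0<s/2\le t\le s$ and $\lambda^2=t/s$. First take $(z,r)$ optimal for $G(s)$. The law of $(z',r)$ is in $\cC$, and $\sqrt t\,z'+r=\rho-\sqrt s\,\lambda'y$ is a function of $(\rho,y)$. By (ii),
$$
G(t)\le t\big(G(s)/s+\Lambda(1-\lambda^2)\big)\le G(s)+\Lambda(s-t).
$$
Next take $(z,r)$ optimal for $G(t)$. Then $\sqrt s\,z'=\sqrt t\,z+\sqrt{s-t}\,g$. Conditioning on the pair $(\sqrt t\,z+r,\ g)$, which determines $\sqrt s\,z'+r$, shows that $G(s)\le G(t)+s-t$. These two bounds, together with $0\le G(s)\le s\max_{\cC}\E z^2$, give the claim.
\end{proof}

The second lemma says that a short block of equations reveals little about a hidden direction, even to an observer with unlimited memory who may answer with a whole subspace. We write $\Pi_V$ for the orthogonal projection onto $V$.

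\begin{lemma}\label{block}
For every $L\ge1$ and $\eps>0$ there are $\theta_0,c_0,B_0>0$ with the following property. Let $B_0\le B\le\theta_0d$. Let $(z_i,Y_i)$, $i\le B$, be independent copies of a pair in which $z_i$ satisfies the bound in (M1) and $Y_i$ is a random vector, and put $J=\E[\E(z_i\mid Y_i)^2]$. Independently, let $w$ be a uniform unit vector in $\R^d$ and $A_0$ a standard Gaussian $B\times d$ matrix, and set
$$
A=zw^T+A_0(I-ww^T).
$$
Then for every subspace $V$ of dimension at most $c_0B$ chosen measurably from $(A,Y)$,
$$
\PP\big\{\|\Pi_Vw\|^2>(J+\eps)B/d\big\}\le e^{-c_0B}.
$$
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $L$, and $c>0$ only on $L$ and $\eps$. We may assume $\eps\le1/2$. Put $\theta=B/d$. Choose $K=K(L,\eps)$ with $\E(z_i^2;|z_i|>K)\le\eps^2$, and let $\bar z_i=z_i1_{\{|z_i|\le K\}}$ and $m_i=\E(\bar z_i\mid Y_i)$. Then $|m_i|\le K$ and $(\E m_i^2)^{1/2}\le\sqrt J+\eps$. Let $\Omega$ be the event that
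$$
\|z\|\le C\sqrt B,\qquad\|z-\bar z\|\le2\eps\sqrt B,\qquad\|m\|\le(\sqrt J+2\eps)\sqrt B,
$$
and that all singular values of $A/\sqrt d$ lie within $C\sqrt\theta$ of $1$. Since $A=A_0+(z-A_0w)w^T$, Bernstein's inequality and (F2) give $\PP(\Omega^c)\le Ce^{-cB}$.

Fix a unit vector $v=v(A,Y)$ and write $v=A^T\xi+v_0$ with $Av_0=0$. Because $Aw=z$,
\begin{equation}\label{split}
\pr wv=\pr m\xi+\pr{z-\bar z}\xi+\pr{\bar z-m}\xi+\pr w{v_0}.
\end{equation}
On $\Omega$ we have $\sqrt d\,\|\xi\|\le(1-C\sqrt\theta)^{-1}$, which controls the first two terms. By rotation invariance, given $(A,z,Y)$ the component of $w$ in $\ker A$ has a uniform direction. So by (F1) the last term exceeds $\eps\sqrt\theta$ with probability at most $2e^{-\eps^2B/4}$.

For the third term we compare with the law $\mathbb Q$ under which $(z,Y)$ is unchanged and $A$ is an independent standard Gaussian matrix. The true law of $A$ given $(z,Y)$ is that of $A_0$ conditioned on $A_0w=z$. By Bayes' rule, its density with respect to the standard Gaussian law is $f_A(z)/\varphi(z)$. Here $\varphi$ is the standard Gaussian density on $\R^B$, and
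$$
f_A(z)=\frac{\Gamma(d/2)\,\big(1-z^T(AA^T)^{-1}z\big)_+^{(d-B-2)/2}}{\pi^{B/2}\,\Gamma((d-B)/2)\,\det(AA^T)^{1/2}}
$$
is the density of the image of a uniform unit vector under a fixed matrix $A$. Both descriptions of the conditional law are weakly continuous in $z$, so they agree for every $z$. Since $\Gamma(d/2)/\Gamma((d-B)/2)\le(d/2)^{B/2}$, on $\Omega$ we have
$$
\frac{f_A(z)}{\varphi(z)}\le\frac{\exp\big(\frac12\|z\|^2-\frac{d-B-2}2\,z^T(AA^T)^{-1}z\big)}{\det(AA^T/d)^{1/2}}\le e^{C\sqrt\theta B}.
$$
Under $\mathbb Q$, given $(A,Y)$, the vector $\xi$ is fixed, and the variables $\bar z_i-m_i$ are independent and centered with ranges of length at most $2K$. Hoeffding's inequality gives
$$
\PP\big(\Omega\cap\{\pr{\bar z-m}\xi>\eps\sqrt B\,\|\xi\|\}\big)\le\exp\Big(C\sqrt\theta B-\frac{\eps^2B}{2K^2}\Big)\le e^{-cB}
$$
if $\theta_0$ is small.

Since $J\le C$, it follows from~\eqref{split}, after decreasing $\theta_0$, that $\pr wv\le(\sqrt J+7\eps)\sqrt\theta$ except with probability $Ce^{-cB}$. Apply this to each point of an $\eps$-net of the unit sphere of $V$. The net has at most $(3/\eps)^{c_0B}$ points and can be chosen measurably through an orthonormal basis of $V$. For small $c_0$ and large $B_0$ we obtain
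$$
\|\Pi_Vw\|^2\le(1-\eps)^{-2}(\sqrt J+7\eps)^2\theta\le(J+C\eps)\theta
$$
except with probability $e^{-c_0B}$. Replacing $\eps$ by $\eps/C$ finishes the proof.
\end{proof}

The third lemma is where memory enters. A \emph{sphere} is a set $\{\bar x+tw:w\in W,\ \|w\|=1\}$, where $W$ is a nonzero subspace of $\R^n$. Its \emph{codimension} is $n-\dim W$. For a Borel function $F:\R^n\to[0,1]$, let $\|F\|_{q,\sigma}$ be the supremum of the averages of $F$ over all spheres of codimension at most $q$ and squared radius at least $\sigma$.

\begin{lemma}\label{bits}
Let $x$ be uniform on a sphere with center $\bar x$, subspace $W$ and codimension $q$, and let $D$ be a random vector. Suppose that the orthogonal group of $W$ acts linearly on the values of $D$, and that the law of $(x-\bar x,D)$ is invariant under the joint action. Let $\sigma>0$ and $1\le p<\dim W$. Suppose that every subspace $V\subset W$ of dimension at most $p$ chosen measurably from $D$ satisfies
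$$
\PP\{\dist(x-\bar x,V)^2<\sigma\}\le\eta.
$$
Then for all Borel $F_1,\ldots,F_K:\R^n\to[0,1]$ and every measurable index $\omega(D)$,
$$
\E F_{\omega(D)}(x)\le\eta+K^{1/p}\max_\omega\|F_\omega\|_{q+p,\sigma}.
$$
\end{lemma}

\begin{proof}
Translate so that $\bar x=0$, and let $\pi_D$ be the law of $x$ given $D$. Let $\eta(D)$ be the supremum of $\pi_D\{\dist(x,V)^2<\sigma\}$ over spans $V$ of $p$ vectors in $W$. This probability is lower semicontinuous in the spanning vectors, so the supremum may be taken over a fixed countable family. Hence $\eta(D)$ is measurable, it is nearly attained by a measurable choice of $V$, and $\E\eta(D)\le\eta$.

Given $D$, draw $y_1,\ldots,y_p$ independently from $\pi_D$. Let $V_i$ be the span of $y_1,\ldots,y_{i-1}$. For a Borel function $F:\R^n\to[0,1]$ put
$$
Z=\prod_{i=1}^pF(y_i)\,1_{\{\dist(y_i,V_i)^2\ge\sigma\}}.
$$
We estimate $\E Z$ in two ways. Given $D$ and $y_1,\ldots,y_{i-1}$, the $i$th factor has mean at least $(\pi_DF-\eta(D))_+$, where $\pi_DF=\int F\,d\pi_D$. On the other hand, if we do not condition on $D$, the law of $(y_1,\ldots,y_p)$ is rotation invariant. So given $y_1,\ldots,y_{i-1}$ and $\Pi_{V_i}y_i$, the point $y_i$ is uniform on a sphere with subspace $W\cap V_i^\perp$ and radius $\dist(y_i,V_i)$. Under this conditioning the $i$th factor has mean at most $\|F\|_{q+p,\sigma}$. Therefore
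$$
\E\big(\pi_DF-\eta(D)\big)_+^p\le\E Z\le\|F\|_{q+p,\sigma}^p.
$$
The lemma follows, since by Jensen's inequality
$$
\E F_{\omega(D)}(x)\le\E\max_\omega\pi_DF_\omega\le\eta+\Big(\sum_\omega\E\big(\pi_DF_\omega-\eta(D)\big)_+^p\Big)^{1/p}.\qedhere
$$
\end{proof}

We turn to the proofs of the theorems. By Lemma~\ref{scalar}, the function $s$ of Theorem~\ref{main} is nonincreasing, has a Lipschitz derivative, and satisfies $s(\tau)\ge s_0e^{-\Lambda\tau}$.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Assume $\delta\le1$. Put $\eta=\delta e^{-(\Lambda+1)\alpha}$ and $\beta(\tau)=s(\tau)+\eta e^{(\Lambda+1)\tau}$. On $[0,\alpha]$ we have $\beta\le s+\delta$ and
\begin{equation}\label{barrier}
\beta'\ge-G(\beta)+\eta.
\end{equation}
We show that $\|e_k\|^2$ stays below $\beta(k/n)$.

For fixed $\psi\in C^1_c(\R)$, the function $\Phi(\sigma,P,\psi)$ is continuous in $\sigma$, uniformly in $P$. By Lemma~\ref{scalar}, each point of $\beta([0,\alpha])$ therefore has a neighborhood on which a single $\psi$ satisfies $\min_P\Phi(\sigma,P,\psi)\ge G(\sigma)-\eta/4$. By compactness there are a finite set $\Psi\subset C^1_c(\R)$ and $0<\zeta\le\eta/(4\Lambda)$ such that for each $\tau\le\alpha$ some $\psi\in\Psi$ satisfies
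\begin{equation}\label{drift}
\min_P\Phi(\sigma,P,\psi)\ge G(\beta(\tau))-\eta/2\qquad\text{whenever }|\sigma-\beta(\tau)|\le\zeta.
\end{equation}
Let $\psi_k$ be this function for $\tau=(k-1)/n$.

With $u$ and $\rho$ as in~\eqref{energy}, define
$$
Z_k=\frac{n\,\big(2u\psi_k(\rho)-\psi_k(\rho)^2\big)}{\max(n,\|a_k\|^2)}\,1_{\{\|e_{k-1}\|^2\le s_0+1\}},\qquad\bar Z_k=\E(Z_k\mid\cF_{k-1}).
$$
Suppose $\|e_{k-1}\|^2\le s_0+1$. Rounding then moves the iterate by at most $n^{-3/2}$, so
$$
\|e_k\|^2\le\|e_{k-1}\|^2-Z_k/n+\bigO(n^{-3/2}).
$$
The conditional second moment of $1-n/\max(n,\|a_k\|^2)$ is at most $n^{-1/3}$. By the Cauchy--Schwarz inequality,
$$
\bar Z_k\ge\min_P\Phi(\|e_{k-1}\|^2,P,\psi_k)-\bigO(n^{-1/6}).
$$
By (M1), the variables $Z_k$ are conditionally subgaussian with a constant independent of $n$. So by Azuma's inequality, with probability at least $1-e^{-cn}$, all sums of $Z_k-\bar Z_k$ over subintervals of $[1,\alpha n]$ have absolute value at most $\zeta n/2$. We work on this event.

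Let $f_k=\|e_k\|^2-\beta(k/n)$, so that $f_0\le-\zeta$. Suppose $k_1\le\alpha n$ is the first index with $f_{k_1}>0$, and let $k_0$ be the last earlier index with $f_{k_0}\le-\zeta$. For $k_0<k\le k_1$,
$$
f_k-f_{k-1}\le-\frac{Z_k-\bar Z_k}n-\frac{\bar Z_k+\beta'((k-1)/n)}n+\bigO(n^{-3/2}).
$$
The second numerator is $\bigO(1)$ for $k=k_0+1$. For larger $k$ it is at least $\eta/2-o(1)$, by~\eqref{barrier} and~\eqref{drift}. Summing gives $\zeta\le\zeta/2+\bigO(1/n)$, which is false for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b) and (c)]
Here $C$ and $C_1$ depend only on $L$, $s_0$ and $\alpha$. The constant $C_1$ is determined in Step 3. Choose $\eps\le1/6$ so small that
\begin{equation}\label{epsilon}
\eps e^{C_1(\alpha+1)}\le\min\Big\{\frac{s(\alpha+1)}4,\ \frac\delta{2(1+\Lambda s_0)}\Big\}.
\end{equation}
Take $\theta_0$ and $c_0$ from Lemma~\ref{block}. Put $B=\lfloor n\min(\eps,\theta_0/2)\rfloor$ and $h=B/n$. For $0\le j\le\lceil\alpha/h\rceil$ define
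$$
s_j=s(jh),\qquad\bar s_j=s_j+\eps,\qquad\Delta_j=\eps(1+C_1h)^j-\eps,\qquad\sigma_j=s_j-\Delta_j.
$$
The number of indices is bounded as $n\to\infty$, and $\Delta_j+\eps$ is at most the left side of~\eqref{epsilon}. Let $p=\lfloor c_1n\rfloor$, where $c_1>0$ is so small that $p\le c_0B$ and $q_j:=j(p+2)\le\eps n$ for all these $j$.

\smallskip\noindent\emph{Step 1: the stream.}
Let $x$ be uniform on the sphere $\|x\|^2=s_0$. As the equations are generated, we run on them the method of part (a) with parameters $\alpha+1$ and $\eps$. Let $P_j\in\cC$ be any minimizer for $G(\bar s_j)$. Block $j$ consists of equations $jB+1,\ldots,(j+1)B$. At its start put $\mu=x_{jB}$, and define a unit vector in $\R^{n+1}$ by
$$
v=\bar s_j^{-1/2}\Big(x-\mu,\ \sqrt{\bar s_j-\|x-\mu\|^2}\Big)
$$
if $\|x-\mu\|^2\le\bar s_j$, and by $v=(0,1)$ otherwise. For each equation in the block, independently draw $(z,r)\sim P_j$ and a standard Gaussian vector $\tilde g\in\R^{n+1}$, and set
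$$
\tilde a=zv+(I-vv^T)\tilde g.
$$
The row $a$ consists of the first $n$ coordinates of $\tilde a$, and $b=\pr ax+r$.

For a unit vector $w\in\R^n$ we have $\pr aw=\lambda z+\sqrt{1-\lambda^2}\,g$, with $\lambda=\pr v{(w,0)}$ and $g$ a standard Gaussian independent of $(z,r)$. Also $\|a\|^2$ is at most $z^2$ plus a $\chi^2_n$ variable. So for large $n$ the stream obeys $\cC$. By part (a), $\|x-x_{jB}\|^2\le\bar s_j$ for all $j$, except with exponentially small probability. When this inequality holds, we have in block $j$
\begin{equation}\label{label}
b=\pr a\mu+\rho-\sqrt{\bar s_j-\|x-\mu\|^2}\;\tilde a_{n+1},\qquad\rho:=\sqrt{\bar s_j}\,z+r.
\end{equation}

\smallskip\noindent\emph{Step 2: the quantity to be bounded.}
Fix a solver with at most $cn^2$ bits, its seed, and $k\le\alpha n$. Let $N=\lceil k/B\rceil$, and freeze the state of the solver after equation $k$. A \emph{configuration} $\omega$ is a state of the solver together with a value $\mu$ of the Kaczmarz iterate. The number $K$ of configurations satisfies $\log K\le cn^2+\bigO(n\log n)$.

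For $j\le N$ and any $x\in\R^n$, start the process at time $jB$ from $\omega$, with solution $x$. Let $F_{j,\omega}(x)$ be the probability that
$$
\|x-x_{iB}\|^2\le\bar s_i\ \text{ for }j\le i\le N,\qquad\text{and}\qquad\|\hat x_k-x\|^2<s(k/n)-\delta.
$$
If $\omega'$ denotes the configuration after block $j$, then for $j<N$
$$
F_{j,\omega}(x)=1_{\{\|x-\mu\|^2\le\bar s_j\}}\,\E F_{j+1,\omega'}(x).
$$
Put $H_j=\max_\omega\|F_{j,\omega}\|_{q_j,\sigma_j}$. Since $q_0=0$ and $\sigma_0=s_0$, it suffices to show that $H_0$ is exponentially small.

At $j=N$ the estimate is fixed by $\omega$, and by~\eqref{epsilon}
$$
s(k/n)-\delta\le s_N+\Lambda s_0h-\delta\le\sigma_N-\delta/2.
$$
On a sphere with center $\bar x$, subspace $W$ and squared radius at least $\sigma_N$, we have $\|\hat x_k-x\|^2\ge\sigma_N(1-\xi^2)$. Here $\xi$ is the coordinate of $(x-\bar x)/\|x-\bar x\|$ along a line in $W$ containing $\Pi_W(\hat x_k-\bar x)$. Success therefore requires $\xi^2\ge\delta/(2s_0)$, and (F1) gives $H_N\le2e^{-\delta n/(8s_0)}$.

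\smallskip\noindent\emph{Step 3: one block.}
We claim that for $j<N$,
\begin{equation}\label{recursion}
H_j\le2e^{-\eps B/4}+e^{-c_0B}+K^{1/p}H_{j+1}.
\end{equation}
Fix $\omega$ and a sphere of codimension at most $q_j$ and squared radius at least $\sigma_j$, with center $\bar x$ and subspace $W$. Put $t^2=(1-\eps h)\sigma_j$.

We first decompose the sphere. Condition on the coordinate of $x-\bar x$ along a line in $W$ containing $\Pi_W(\bar x-\mu)$. This leaves a sphere whose subspace is orthogonal to the difference between its center and $\mu$. By (F1), its radius $T$ is at least $t$ except with probability $2e^{-\eps B/4}$. A sphere of radius $T\ge t$ is in turn a mixture of spheres of radius $t$: move the center by $\sqrt{T^2-t^2}$ in a uniform direction of the subspace, and remove that direction from the subspace. This keeps the orthogonality. After renaming the center and subspace, it remains to bound the mean of $F_{j,\omega}(x)$ when
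$$
x=\bar x+tw,\qquad\bar x-\mu\perp W,\qquad d:=\dim W\ge n-q_j-2\ge(1-\eps)n,
$$
and $w$ is a uniform unit vector in $W$.

Now $\|x-\mu\|$ is constant. We may assume that its square is at most $\bar s_j$, since otherwise $F_{j,\omega}=0$. Regard $W$ as a subspace of $\R^{n+1}$. Then
$$
v=\lambda w+\lambda'f,\qquad\lambda=t/\sqrt{\bar s_j},\qquad\lambda'=\sqrt{1-\lambda^2},
$$
where $f$ is a fixed unit vector orthogonal to $W$. By~\eqref{epsilon} and $\eps\le1/6$ we have $\lambda^2\ge1/2$. For each equation of the block, put $g=\pr{\tilde g}{\lambda'w-\lambda f}$. Then
$$
\pr{\tilde a}w=\lambda z+\lambda'g=z',\qquad\pr{\tilde a}f=\lambda'z-\lambda g=y,
$$
in the notation of Lemma~\ref{scalar}(ii). Given $w$, the part of $\tilde a$ orthogonal to $w$ and $f$ is standard Gaussian and independent of $(z,r,g)$.

Let $A$ be the matrix whose rows are the vectors $\Pi_W\tilde a$ of the block. For the $i$th equation, let $Y_i$ consist of $\rho$ and $\Pi_{W^\perp}\tilde a$. The latter is made up of $y$ and independent Gaussian coordinates. Thus $(A,Y)$ has the form required by Lemma~\ref{block}, with $z'$ in place of $z$. By Lemma~\ref{scalar},
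$$
t^2J\le t^2\Big(\frac{G(\bar s_j)}{\bar s_j}+\Lambda(1-\lambda^2)\Big)\le G(\bar s_j)+\Lambda(\bar s_j-t^2)\le G(s_j)+C(\Delta_j+\eps).
$$
We also have $B/d\le h/(1-\eps)$, $h\le\eps$, and $s_{j+1}\le s_j-hG(s_j)+Ch^2$. So for any subspace $V\subset W$ of dimension at most $p$ chosen from $(A,Y)$, except with probability $e^{-c_0B}$,
\begin{align*}
\dist(x-\bar x,V)^2&\ge t^2-t^2(J+\eps)B/d\\
&\ge\sigma_j-hG(s_j)-Ch(\Delta_j+\eps)\\
&\ge s_{j+1}-\Delta_j-C_1h(\Delta_j+\eps)=\sigma_{j+1}.
\end{align*}
This determines $C_1$, independently of $\eps$ and $h$.

By~\eqref{label}, the equations of the block, and hence $\omega'$, are functions of $D=(A,Y)$. The law of $(x-\bar x,D)$ is unchanged if $w$ and the rows of $A$ are rotated together within $W$. Lemma~\ref{bits} now gives~\eqref{recursion}.

\smallskip\noindent\emph{Step 4: conclusion.}
Iterating~\eqref{recursion} gives $H_0\le(N+1)K^{N/p}e^{-c_2n}$, where $c_2>0$ does not depend on $c$. Since $N$ is bounded and $p=\lfloor c_1n\rfloor$, we have $K^{N/p}\le e^{c_2n/2}$ if $c$ is small and $n$ is large. The bound is uniform in the seed, and (b) follows.

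For (c), note that $G(s_*)=0$, so the solution started at $s_*$ is constant. Repeat the argument with $s_0=s_*$, with the Kaczmarz iterates replaced by $0$, with $\bar s_j=s_*$, and with one minimizer for all blocks. The inequality $\|x-x_{jB}\|^2\le\bar s_j$ now holds surely on the stream, and Steps 2--4 used only $s_j\le\bar s_j\le s_j+\eps$. The vector $v=(x,0)/\sqrt{s_*}$ never changes, so the equations are independent and identically distributed given $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{every}]
Let $\mathcal D$ be the set of laws of $(u,r)\in\R\times[-\gamma,\gamma]$ for which the law of $r$ given $u$ is in $\cN$. Membership is equivalent to
$$
\E f(u)\phi(r)\le\E f(u)\cdot\max_{Q\in\cN}\int\phi\,dQ
$$
for all bounded continuous $f\ge0$ and $\phi$. So $\mathcal D$ is convex and weakly closed. The quantity $\mmse(u\mid u+r)=\mmse(r\mid u+r)$ is concave in the joint law. Hence $M$ is concave and nondecreasing, and $0\le M(s)\le s$. In particular its slopes lie in $[0,1]$, and $s-M(s)$ is nonnegative and nondecreasing.

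(a) Assume $\delta\le1$. Fix $k\ge1$, put $\sigma=s((k-1)/R)>0$, and let $\ell\in[0,1]$ be the slope of a supporting line of $M$ at $\sigma$. The laws in $\mathcal D$ with $\E u^2\le Rs_0+1$ form a compact convex set. For $\phi\in C_c(\R)$, the function $\E(r-\phi(u+r))^2-\ell\,\E u^2$ is affine and upper semicontinuous on this set, and it is convex and continuous in $\phi$. For each law its infimum over $\phi$ is at most $M(\sigma)-\ell\sigma$. By (F4) there is one $\phi$ such that $\psi_k(\rho)=\rho-\phi(\rho)$ satisfies
$$
\E(u-\psi_k(u+r))^2\le M(\sigma)+\ell(\E u^2-\sigma)+2^{-k}\delta
$$
for all these laws.

We prove by induction that $E_k:=\E\|e_k\|^2\le Rs(k/R)+(1-2^{-k})\delta$. For $u=\pr{a_k}{e_{k-1}}$, the unconditional law of $(u,r_k)$ is in $\mathcal D$, and $E_{k-1}/R\le\E u^2\le E_{k-1}\le Rs_0+1$. By~\eqref{energy},
\begin{align*}
E_k&\le\Big(1-\frac{1-\ell}R\Big)E_{k-1}+M(\sigma)-\ell\sigma+2^{-k}\delta\\
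&\le R\sigma-\big(\sigma-M(\sigma)\big)+(1-2^{-k})\delta.
\end{align*}
The speed $s-M(s)$ does not increase along the solution, so $\sigma-(\sigma-M(\sigma))/R\le s(k/R)$. This proves (a).

(b) Let $\eps>0$ be small, so that $\nu=(1+2\eps)/\kappa^2\le1$. Let $\cC_L$ consist of the laws of $(z,r)$ in $\mathcal D$ that satisfy $\E z^2\ge\nu$ and the bound in (M1). This is a model, and its gain $G_L(\sigma)$ is at least $\nu\sigma-M(\nu\sigma)$.

In fact $G_L(\sigma)$ decreases to this value as $L\to\infty$. To see this, take a pair $(u,r)$ nearly optimal for $M(\nu\sigma)$. Replace $u$ by $0$ when $|u|>K$, which changes $\mmse(r\mid u+r)$ by at most $4\gamma^2\PP(|u|>K)$. Then add an independent centered Gaussian to $u$ to make $\E u^2=\nu\sigma$, which cannot decrease $\mmse(r\mid u+r)$. The law of $(u/\sqrt\sigma,r)$ is then in $\cC_L$ for large $L$. By Dini's theorem the convergence is locally uniform. So the solution of $\sigma_L'=-G_L(\sigma_L)$ with $\sigma_L(0)=s_0/\nu$ converges locally uniformly to $s(\nu\tau)/\nu$.

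Take the stream $(x',a_k',r_k)$ constructed in the proof of Theorem~\ref{main}(b), for $\cC_L$ in dimension $n-1$, with $\|x'\|^2=s_0/\nu$, tolerance $\eps$, and at least $\alpha R$ equations. Put $n_1=(1+\eps)n$. The event $\|a_k'\|^2>n_1$ has exponentially small conditional probability, and on it we replace $a'_k$ by $0$. Define
$$
x=(\sqrt{n_1}\,x',\,0),\qquad a_k=\Big(a_k'/\sqrt{n_1},\ \pm\sqrt{1-\|a'_k\|^2/n_1}\Big),
$$
with independent random signs. The conditional mean of $a_ka_k^T$ is block diagonal. Its first block is at least $(\nu-o(1))I/n_1$, and its last entry is at least $\eps/4$. Both bounds exceed $1/R$ for large $n$. The law of $r_k$ given the past and $a_k$ is an average of laws in $\cN$, and $\|x\|^2=n_1s_0/\nu\le Rs_0$. So this is an $(R,\cN)$-stream of the required size.

Unless a row was replaced, the two streams have the same right-hand sides. A solver for the new stream thus gives a solver with the same memory for the old one. Hence, except with exponentially small probability,
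$$
\|\hat x_k-x\|^2\ge n_1\big(\sigma_L(k/(n-1))-\eps\big).
$$
For small $\eps$, large $L$ and large $n$, the right side is at least $R(s(k/R)-\delta)$ for all $k\le\alpha R$.
\end{proof}

\section{Examples}

We evaluate the optimal error curve in three cases. In the first two the rows have length about $\sqrt n$, and we write $\bar\gamma=\gamma\sqrt n$ for the noise level, which is held fixed.

\subsection{The classical bound is exactly optimal}
Fix $\kappa\ge1$, and let $\cC$ consist of the laws satisfying (M1), $\E z^2\ge\kappa^{-2}$ and $\E r^2\le\bar\gamma^2$. Since $\mmse(u\mid u+r)\le\E r^2$, we have $G(s)\ge(s/\kappa^2-\bar\gamma^2)_+$. Gaussian laws give equality. If $s/\kappa^2\ge\bar\gamma^2$, take independent $\rho\sim N(0,s/\kappa^2-\bar\gamma^2)$ and $r\sim N(0,\bar\gamma^2)$, and put $u=\rho-r$. Otherwise take $u\sim N(0,s/\kappa^2)$ and $r=-u$. With $R=\kappa^2n$ and $s_0\ge R\gamma^2$, the minimax squared error is therefore
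$$
s(k/n)=e^{-k/R}s_0+\big(1-e^{-k/R}\big)R\gamma^2.
$$
For rows of length $\sqrt n$, this is asymptotically what~\eqref{energy} guarantees for the classical method. So its rate and its threshold are both optimal among solvers with $o(n^2)$ bits.

With these minimizers, each row of the hard stream is conditionally a centered Gaussian whose covariance has its eigenvalues in $[\kappa^{-2},1]$. If $\bar\gamma=0$, the first $n$ equations determine $x$ almost surely. Yet for fixed $\kappa$ and $\eps<1$, a solver with $o(n^2)$ bits needs $(2-o(1))\kappa^2n\log(1/\eps)$ equations to reduce the error by the factor $\eps$ with constant probability. For a fixed covariance, about $\kappa n$ equations suffice up to logarithmic factors~\cite{JKKNS18}.

\subsection{Bounded noise and standard Gaussian rows}
Let $\cC$ consist of all laws with $z\sim N(0,1)$ and $|r|\le\bar\gamma$. We show that the optimal threshold is now zero, and that
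\begin{equation}\label{loglaw}
s(\tau)=\frac{(2+o(1))\,\bar\gamma^2}{\log\tau}\qquad\text{as }\tau\to\infty.
\end{equation}
Scale so that $\bar\gamma=1$. The soft threshold $\psi(\rho)=\operatorname{sign}(\rho)(|\rho|-1)_+$ satisfies $2u\psi-\psi^2\ge\psi^2\ge(|u|-2)_+^2$. So $G(s)\ge\E(|u|-2)_+^2>0$ for $s>0$.

For the reverse bound fix $0<\eta<1/2$. We describe the noise through the residual $\rho=u+r$. Set $\rho=1-\eta$ when $1<u\le2-\eta$. When $-\eta\le u<0$, set $\rho=1-\eta$ with the probability that makes $\E(u;\rho=1-\eta)=0$, which is possible for small $s$. Produce the value $\rho=-(1-\eta)$ symmetrically. Set $\rho=0$ in the remaining cases with $|u|\le1$, and $\rho=u$ when $|u|>2-\eta$. Then $|r|\le1$ and $G(s)\le\E(u^2;|u|>2-\eta)$.

The two bounds give $G(s)=e^{-(2+o(1))/s}$ as $s\to0$, and~\eqref{loglaw} follows from $\tau=\int_{s(\tau)}^{s_0}d\sigma/G(\sigma)$. The shape of the rows matters here. If we assume only (M1) and $\E z^2=1$, then the law with $z=\pm1$ and $r=-u$ shows that $G(\bar\gamma^2)=0$. For $s_0\ge\bar\gamma^2$ the threshold then returns to $\bar\gamma=\sqrt R\gamma$.

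\subsection{Quantization noise and arbitrary matrices}
Let $\cN$ contain only the uniform law on $[-\gamma,\gamma]$, so that each equation carries a fresh error, and let $\psi$ be the soft threshold at $\gamma$. For fixed $u$, the mean of $2u\psi-\psi^2$ is $|u|^3/(3\gamma)$ if $|u|\le2\gamma$, and $u^2-4\gamma^2/3$ otherwise. This is a convex function of $u^2$ with slope at most $1$. Jensen's inequality on one side, and the choice $u=\pm\sqrt s$ on the other, give
$$
\frac{s^{3/2}}{3\gamma}\le s-M(s)\le\frac{s^{3/2}}\gamma\qquad\text{for }s\le\gamma^2.
$$
Hence $(2-o(1))\gamma/\tau\le\sqrt{s(\tau)}\le(6+o(1))\gamma/\tau$ as $\tau\to\infty$. The error curve $\sqrt{R\,s(k/R)}$ of Theorem~\ref{every} is thus of order $(R/k)\sqrt R\gamma$ for large $k/R$. This is the $1/k$ decay found in~\cite{RG01,P10}, here for every matrix of full column rank and with its dependence on $R$ made explicit.

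\end{document}
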